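# Logarithmic Stability of Convolutional Filters and Neural Networks with Non Commutative Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability of convolutional architectures whose shift operators do not commute. The bound of Parada-Mayorga, Butler and Ribeiro is proportional to the ratio $\delta$ between the Frobenius and operator norms of the perturbation, which can reach $\sqrt N$ for signals of dimension $N$, and it has a second order remainder. For $m$ Hermitian shifts with irreducible components of dimension at most $r$, we replace $\delta$ by $1+\log\delta$, up to a factor polynomial in $m$ and $r$. This holds for both additive and relative perturbations, and there is no remainder when the perturbed shifts are Hermitian. The hypotheses involve only the response of the filter on $r\times r$ matrices. The bound holds for the given polynomial if the perturbed model also has components of dimension at most $r$. For general perturbations it holds for another polynomial that realizes the same filter. We show that this replacement is necessary, that the earlier theorem fails without it, and that the logarithm is optimal. The bounds extend to algebraic neural networks.

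## I. Introduction

A convolutional layer is a polynomial in a family of shift operators followed by a pointwise nonlinearity. The shifts describe the domain of the signals and are rarely known exactly, so one needs to know how much the output changes when they are deformed. This question was studied for Euclidean convolutions in [2], for graphs in [3], and for commutative algebraic models in [4]. In the last two settings the answer is expressed through the frequency response of the filter, which is a scalar function.

The shifts of multigraph, group and quaternion networks do not commute, and their frequencies are matrices. Parada-Mayorga, Butler and Ribeiro [1] consider $m$ shifts $S=(S_1,\dots,S_m)$ whose frequencies have size at most $r$, and a filter $p$ that is $L_0$-Lipschitz and $L_1$-integral Lipschitz on $r\times r$ matrices. For additive and relative perturbations of sizes $\varepsilon_0$ and $\varepsilon_1$, their main result [1, Thm. 3, Cor. 1] asserts a bound of the form
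$$
\|p(\tilde S)-p(S)\|\le m\,\delta\,(L_0\varepsilon_0+L_1\varepsilon_1)+O(\|\tilde S-S\|^2).\tag{1}
$$
For a dense random perturbation $\delta$ has order $\sqrt N$, so (1) deteriorates on large domains even when $r=2$.

Velasco, O'Hare, Rychtenberg and Villar [5] later obtained bounds without $\delta$ in terms of weighted absolute sums of the coefficients of $p$. Those sums are not controlled by $L_0$ and $L_1$. For commuting shifts and additive perturbations, a logarithmic bound follows from the theory of operator Lipschitz functions [6]–[9], which relies on a joint scalar spectrum. For the ordered functional calculus of non commuting pairs, the corresponding Schatten class estimates fail for exponents above two [10], [11]. We know of no earlier logarithmic bound for matrix frequencies. Our first contributions are the following.

**(C1)** We prove a commutator estimate for matrix frequencies whose constant does not depend on $N$ (Theorem 1).

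**(C2)** We replace $m\delta$ in (1) by $Cm^{3/2}r^2\log(em\delta)$, with $C$ absolute, and remove the remainder for Hermitian perturbed shifts. If the hypotheses hold on $2r\times2r$ matrices, the factor is $Cmr\log(em\delta)$ (Theorem 3).

**(C3)** We extend these bounds to algebraic neural networks (Corollary 1).

Many polynomials realize the same operator $p(S)$, and they can react differently to a perturbation that merges irreducible components. For such perturbations, (C2) holds for a suitably chosen polynomial. Our other contributions show that the result must take this form.

**(C4)** For an arbitrary choice of polynomial, (1) is false (Example 1). Even with the hypotheses imposed on matrices of all sizes, a bad choice loses a factor $\delta$ (Theorem 4(a)).

**(C5)** No choice improves on the logarithm, and some power of $r$ is unavoidable (Theorem 4(b), (c)).

The proof uses a matrix version of the obstacle decomposition that Ouyang, Spector and Stockdale [12] applied to Riesz transforms, and that Chen, Jiang, Li and Li [13] extended to sub-Markovian generators. That method estimates operators in which the derivatives act after the inverse Laplacian. Ours has one derivative on each side, and the factors do not commute. The main new step moves both derivatives to one side by tensoring each irreducible component with its conjugate, at the cost of a factor $r$. For commuting shifts, our operator is a weighted variant of the multiplier in [9]. The weight we use for relative perturbations appears, for one operator, in [14].

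## II. Non Commutative Filters and Their Spectral Representations

We use the algebraic signal model $(\mathcal A,\mathcal M,\rho)$ of [1], with $\mathcal M=\mathbb C^N$ and an algebra $\mathcal A$ generated by $t_1,\dots,t_m$. The shift operators are $S_i=\rho(t_i)$. A filter is represented by a complex polynomial $p$ in non commuting variables and acts as $p(S)$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and Schatten norms, $M_n$ for the complex $n\times n$ matrices, and $\jmath=\sqrt{-1}$. The letters $C,c$ denote positive absolute constants. Fix $R>0$, and let $\mathcal D_n$ be the set of $m$-tuples of Hermitian $n\times n$ matrices of norm at most $R$. None of our stability constants depends on $R$.

**Definition 1 (Block size).** Every $S\in\mathcal D_N$ is an orthogonal direct sum $\bigoplus_k\Lambda_k$ of irreducible tuples $\Lambda_k\in\mathcal D_{d_k}$, called its frequencies. The *block size* of $S$ is $\max_kd_k$. Repeated frequencies are allowed.

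Since $p(S)=\bigoplus_kp(\Lambda_k)$, the restriction of $p$ to $\mathcal D_r$ determines the filter on every model of block size at most $r$. We impose our hypotheses on this restriction. Let $D_ip$ denote the partial Fréchet derivative.

**Definition 2 (Lipschitz filters).** Let $L_0,L_1>0$. A polynomial $p$ is *$(L_0,L_1)$-Lipschitz of order $n$* if
$$
\|D_ip(x)\{H_0\}\|_F\le L_0\|H_0\|_F,\qquad
\|D_ip(x)\{Hx_i+x_iH^*\}\|_F\le 2L_1\|H\|_F
$$
for all $x\in\mathcal D_n$, all $i$, all Hermitian $H_0\in M_n$ and all $H\in M_n$.

**Remark 1.** These are the Lipschitz and integral Lipschitz conditions of [1, Def. 9], in the Frobenius norm used in the proof there, restricted to Hermitian points and directions in a bounded set. Our second condition follows from the one-sided condition of [1], which uses the direction $Hx_i$, applied to $p$ and its adjoint. It also follows from the first condition with $L_1=RL_0$.

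In [1] the conditions are imposed on all of $M_r^m$. This makes the polynomial $t\frac{d}{dt}p(tx)$ bounded, so $p$ is constant on $M_r^m$. Definition 2 is therefore weaker than the literal hypothesis of [1].

**Remark 2.** Non Hermitian shifts with an orthogonal decomposition into irreducibles, such as unitary group shifts, can be treated by taking their $2m$ real and imaginary parts as generators. The block size does not change, and every perturbation becomes an additive Hermitian one. Polynomials in the new generators may involve the adjoints of the shifts.

## III. Algebraic Perturbation Models

As in [1], we fix $\delta\ge1$ and consider perturbed shifts
$$
\tilde S_i=S_i+T_{0,i}+T_{1,i}S_i,\qquad \|T_{k,i}\|_F\le\delta\|T_{k,i}\|\quad(k=0,1).\tag{2}
$$
We put $\varepsilon_k=\max_i\|T_{k,i}\|$. The value $\delta=\sqrt N$ allows all perturbations. The perturbed filter is obtained by evaluating a polynomial at $\tilde S$, so it depends on which polynomial represents the filter.

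**Definition 3 (Implementation).** A polynomial $\hat p$ is an *implementation* of $p$ on $S$ if $\hat p(S)=p(S)$.

**Example 1 (Failure of (1)).** Let $p=[[t_1,t_2]^2,t_1]$. The square of a traceless $2\times2$ matrix is scalar, so $p$ vanishes on $M_2^2$. It thus satisfies the hypotheses of [1] for $r=2$, with arbitrarily small $L_0$ and $L_1$. In terms of matrix units, take
$$
S_1=\tilde S_1=\operatorname{diag}(1,-1,0),\qquad S_2=e_{12}+e_{21},\qquad \tilde S_2=S_2+\varepsilon(e_{13}+e_{31}).
$$
The irreducible components of $S$ have dimensions two and one, and $\delta=\sqrt2$. The off-diagonal part of $[\tilde S_1,\tilde S_2]^2$ is $-2\varepsilon(e_{23}+e_{32})$. Hence $p(S)=0$ and $p(\tilde S)=2\varepsilon(e_{32}-e_{23})$, which contradicts (1).

The proof in [1] bounds the blocks of the derivative that connect two different frequencies by its diagonal blocks. In Example 1 the diagonal blocks vanish and the others do not.

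## IV. Stability Theorems

Throughout this section $r\ge2$, the tuple $S\in\mathcal D_N$ has block size at most $r$, and $p$ is $(L_0,L_1)$-Lipschitz of order $r$ or of order $2r$. We set
$$
K=m^{3/2}r^2\quad\text{for order }r,\qquad K=mr\quad\text{for order }2r.
$$
Additive and relative perturbations are measured together by the norm
$$
\|E\|_{S,q}=\max_i\|E_i\,w(S_i)^{-1}\|_q,\qquad w(\lambda)=L_0^{-1}+\jmath L_1^{-1}\lambda .
$$
Let $\mathcal B$ be the unital algebra generated by $S$. All implementations have the same derivative in the directions $([S_i,X])_i$. The first theorem extends this common part to a linear map of small norm.

**Theorem 1.** *There is a linear map $\Phi(E)=\sum_\alpha a_\alpha E_{i_\alpha}b_\alpha$ on $M_N^m$, with finitely many $a_\alpha,b_\alpha\in\mathcal B$, such that for all $X$, $E$ and $2\le q<\infty$,*
$$
\Phi\big(([S_i,X])_i\big)=[p(S),X],\qquad \|\Phi(E)\|\le CKq\,\|E\|_{S,q}.\tag{3}
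$$
*Consequently, if $A\in\mathcal D_n$ and $B\in\mathcal D_{n'}$ have block size at most $r$, then every $n\times n'$ matrix $X$ satisfies*
$$
\|p(A)X-Xp(B)\|\le CKq\max_i\|(A_iX-XB_i)w(B_i)^{-1}\|_q.\tag{4}
$$

*Proof.* See Appendix C. ∎

The second theorem realizes $\Phi$ as the derivative of an implementation that is also controlled far from $S$.

**Theorem 2.** *For every finite $q\ge2\log(em)$ there is an implementation $\hat p$ of $p$ on $S$ with $D\hat p(S)=\Phi$ and*
$$
\|\hat p(B)-\hat p(S)\|\le CKq\,\|B-S\|_{S,q}\qquad\text{for all }B\in\mathcal D_N .
$$

*Proof.* See Appendix D. ∎

Here $B$ may be irreducible of dimension $N$, although $p$ is constrained only on matrices of size $r$ or $2r$. We can now state the main result.

**Theorem 3 (Logarithmic stability).** *For perturbations of the form (2), put*
$$
\Delta=CK\log(em\delta)\,(L_0\varepsilon_0+L_1\varepsilon_1).
$$

*(a) If $\tilde S\in\mathcal D_N$ has block size at most $r$, then $\|p(\tilde S)-p(S)\|\le\Delta$.*

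*(b) Given $\delta$, there is one implementation $\hat p$ of $p$ on $S$ such that*
$$
\|\hat p(\tilde S)-\hat p(S)\|\le\Delta
$$
*for every perturbation (2) with $\tilde S\in\mathcal D_N$. For all other perturbations (2), including non Hermitian ones, the same $\hat p$ satisfies this bound with the remainder $O(\max_i\|\tilde S_i-S_i\|^2)$ added.*

*Proof.* Take $q=2\log(em\delta)$. Each matrix $T$ in (2) satisfies $\|T\|_q\le\delta^{2/q}\|T\|\le e\|T\|$. Also $\|w(S_i)^{-1}\|\le L_0$ and $\|S_iw(S_i)^{-1}\|\le L_1$. Hence
$$
\|\tilde S-S\|_{S,q}\le e(L_0\varepsilon_0+L_1\varepsilon_1).
$$
Part (a) is (4) with $A=\tilde S$, $B=S$ and $X=I$. Part (b) follows from Theorem 2, together with (3) and Taylor's formula for the last assertion. ∎

In (a), the invariant subspaces of $\tilde S$ need not be related to those of $S$. It applies, for example, when both tuples represent an algebra whose irreducible representations have dimension at most $r$. For fixed $m$ and $r$, Theorem 3 reduces the worst case growth of the stability constants from $\sqrt N$ to $\log N$.

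### A. Stability of Non Commutative Algebraic Neural Networks

As in [1, Thm. 5], consider a network with one feature per layer,
$$
\mathbf x_\ell=\sigma_\ell\big(p_\ell(S^{(\ell)})\mathbf x_{\ell-1}\big),\qquad \ell=1,\dots,L,
$$
where $\sigma_\ell$ is $C_\ell$-Lipschitz, $\sigma_\ell(0)=0$ and $\|p_\ell(S^{(\ell)})\|\le B_\ell$. Replacing each $p_\ell$ by an implementation leaves the unperturbed network unchanged.

**Corollary 1.** *Suppose that each layer satisfies the hypotheses of Theorem 3, with bound $\Delta_\ell$, and that its perturbed shifts are Hermitian of norm at most $R$. Use the implementations of part (b), or the original polynomials where part (a) applies. Then, for the same input,*
$$
\|\tilde{\mathbf x}_L-\mathbf x_L\|\le\Big(\prod_\ell C_\ell\Big)\Big(\prod_\ell(B_\ell+\Delta_\ell)-\prod_\ell B_\ell\Big)\|\mathbf x_0\|.
$$

*Proof.* Let $u_\ell=\|\tilde{\mathbf x}_\ell-\mathbf x_\ell\|$ and $b_\ell=\|\mathbf x_0\|\prod_{k\le\ell}C_kB_k$, so that $\|\mathbf x_\ell\|\le b_\ell$. Theorem 3 gives $u_\ell\le C_\ell((B_\ell+\Delta_\ell)u_{\ell-1}+\Delta_\ell b_{\ell-1})$. Therefore $u_\ell+b_\ell\le C_\ell(B_\ell+\Delta_\ell)(u_{\ell-1}+b_{\ell-1})$, and we iterate. ∎

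The part of this bound that is linear in the $\Delta_\ell$ is the expression in [1, Thm. 5], with the new constants.

## V. Lower Bounds

**Theorem 4.** *Let $R=1$. Each of the following occurs for a polynomial $p$ that is $(1,1)$-Lipschitz of every order, and for arbitrarily small nonzero perturbations (2) with $\tilde S\in\mathcal D_N$ and $\delta=\sqrt N$.*

*(a) For $m=2$ and $N$ a power of two, there is a model of block size one with $\varepsilon_1=0$ and*
$$\|p(\tilde S)-p(S)\|\ge c\,\delta\,\varepsilon_0 .$$

*(b) For $m=2$, $r$ a power of two and $N=2sr$ with $s\ge2$, there is a model of block size at most $r$ with $\varepsilon_1=0$ such that every implementation satisfies*
$$\|\hat p(\tilde S)-\hat p(S)\|\ge c\sqrt r\,\log(\delta^2/r)\,\varepsilon_0 .$$

*(c) For $m=1$ and even $N\ge4$, there is a model with $\varepsilon_0=0$ such that every implementation satisfies $\|\hat p(\tilde S)-\hat p(S)\|\ge c\,\varepsilon_1\log\delta$.*

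*In (b) and (c), $\tilde S$ is unitarily equivalent to $S$.*

*Proof.* See Appendix E. ∎

Part (a) shows that testing the filter on larger matrices cannot replace the choice of implementation. Parts (b) and (c) show that the logarithm is needed in both terms and in both parts of Theorem 3. With $s=2$, part (b) also shows that a factor of order $\delta$ is unavoidable when $r$ is comparable to $N$.

## VI. Discussion and Conclusions

For a fixed number of generators and a fixed size of the frequencies, the optimal stability constant grows like $\log\delta$. The response on small matrices does control stability, as proposed in [1], provided the filter is suitably implemented. The gain over (1) occurs when $\delta$ is large compared with $K/m$, which is the regime of small frequencies and large domains that motivates [1].

Two questions remain open. We have not determined the optimal powers of $m$ and $r$. Under the hypothesis of order $2r$, the exponent of $r$ lies between $1/2$ and $1$. Also, the implementation in Theorem 3(b) depends on $S$ and $\delta$, and our proof gives no useful bound on its degree.

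## Appendix A. Estimates in the Frobenius Norm

In Appendices A–D we multiply the shifts and $R$ by $L_0/L_1$, and replace $p(x)$ by $(p(L_1x/L_0)-p(0))/L_1$. We may thus assume
$$
L_0=L_1=1,\qquad p(0)=0,\qquad w(\lambda)=1+\jmath\lambda .
$$
Put $\gamma=mr$ for order $r$ and $\gamma=\sqrt m$ for order $2r$, so that $K=r\sqrt m\,\gamma$. We write $Y=p(S)$, $\operatorname{ad}_AX=[A,X]$, $\langle X,Z\rangle=\operatorname{Tr}(XZ^*)$ and $P^\perp=I-P$.

For real $\lambda=\sinh y$ and $\lambda'=\sinh y'$, convexity of $\cosh$ gives
$$
(\lambda-\lambda')^2\le\tfrac12(y-y')^2(2+\lambda^2+\lambda'^2).\tag{5}
$$

**Lemma 1.** *Let $p$ be $(1,1)$-Lipschitz of order $n\ge2$ with $p(0)=0$, and let $x,x'\in\mathcal D_n$.*

*(a) If $E$ is Hermitian and is written in an eigenbasis of $x_i$ with eigenvalues $\lambda_s$, then*
$$\|D_ip(x)\{E\}\|_F^2\le C\sum_{s,t}\frac{|E_{st}|^2}{2+\lambda_s^2+\lambda_t^2}.$$

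*(b) $\|p(x)-p(x')\|_F\le C\sum_i\|\operatorname{arcsinh}x_i-\operatorname{arcsinh}x_i'\|_F$.*

*(c) For unitaries $U_i$, we have $\|p((U_i^*x_iU_i)_i)-p(x)\|_F\le\pi\sum_i\|U_i-I\|_F$.*

*(d) $\|p(x)\|_F\le Cm\sqrt n$.*

*Proof.* (a) Put $d_{st}=2+\lambda_s^2+\lambda_t^2$, $H_0=(2E_{st}/d_{st})$ and $H=(\lambda_tE_{st}/d_{st})$. Then $E=H_0+Hx_i+x_iH^*$, and Definition 2 applies.

(b) In an eigenbasis, the derivative of the matrix function $\sinh$ multiplies entries by the divided differences of $\sinh$. Use (a) and (5) along the segment from $\operatorname{arcsinh}x$ to $\operatorname{arcsinh}x'$.

(c) Write $U_i=e^{-H_i}$ with $H_i^*=-H_i$ and $\|H_i\|_F\le\frac\pi2\|U_i-I\|_F$. The path $x_i(t)=e^{tH_i}x_ie^{-tH_i}$ has velocity $H_ix_i(t)+x_i(t)H_i^*$. Integrate along it.

(d) For a scalar tuple $\lambda\in\mathcal D_1$, apply (c) to $x_i=\operatorname{diag}(\lambda_i,0,\dots,0)$ and the transposition of the first two coordinates. This gives $|p(\lambda)|\le Cm$, which proves (d) for diagonal tuples. By (c), diagonalizing each $x_i$ separately changes $p(x)$ by at most $2\pi m\sqrt n$. ∎

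We next divide the frequency axis into bands. Let $\beta(y)=\exp(-1/(4-y^2))$ for $|y|<2$, and $\beta(y)=0$ otherwise. For $a\in\mathbb Z$ and $\lambda=\sinh y$, define
$$
\varphi_a(\lambda)=\frac{\beta(y-a)}{\big(\sum_b\beta(y-b)^2\big)^{1/2}},\qquad
\omega(\lambda,\lambda')=\sum_a\big(\varphi_a(\lambda)-\varphi_a(\lambda')\big)^2 .
$$
Then $\sum_a\varphi_a^2=1$, at most four $\varphi_a$ are nonzero at any point, and only finitely many are nonzero on $[-R,R]$. Moreover,
$$
c\min\{1,(y-y')^2\}\le\omega\le2,\qquad \omega=2\ \text{ if }|y-y'|\ge4.\tag{6}
$$
For the lower bound, note that $(\log\beta)''<0$. Thus $\varphi_{a+1}/\varphi_a$ has nonzero derivative where both functions are positive, and $y\mapsto(\varphi_a)_a$ is an injective immersion. So $\omega/(y-y')^2$ extends to a positive continuous function. It is invariant under $(y,y')\mapsto(y+1,y'+1)$, and hence bounded below on $|y-y'|\le4$.

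For Hermitian $A$ and a function $f(\lambda,\lambda')$, let $f_A$ be the map that multiplies the $(s,t)$ entry of a matrix, in an eigenbasis of $A$, by $f(\lambda_s,\lambda_t)$. Our Laplacian is the positive semidefinite map
$$
\mathcal L=\sum_{i,a}\operatorname{ad}_{\varphi_a(S_i)}^2=\sum_i\omega_{S_i}.
$$

**Lemma 2.** *For all $X$, we have $\|[Y,X]\|_F^2\le C\gamma^2\langle\mathcal LX,X\rangle$. Also $\|Y\|\le C\sqrt m\,\gamma$.*

*Proof.* For $A,B\in\mathcal D_r$ and $X\in M_r$, put $\mathcal E(X)=\sum_{i,a}\|\varphi_a(A_i)X-X\varphi_a(B_i)\|_F^2$. It suffices to prove
$$
\|p(A)X-Xp(B)\|_F\le C\gamma\,\mathcal E(X)^{1/2}.\tag{7}
$$
The first claim then follows by padding the frequencies with zeros to size $r$ and summing over pairs of frequencies. The second follows by taking $B=0$ and using $\omega\le2$.

*Order $2r$.* We use the block matrix device of free function theory [15]. Let $x=A\oplus B$ and $Z=\begin{pmatrix}0&X\\-X^*&0\end{pmatrix}$. Each $[x_i,Z]$ is Hermitian, and $[p(x),Z]=\sum_iD_ip(x)\{[x_i,Z]\}$. By (5) and (6),
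$$
\frac{(\lambda-\lambda')^2}{2+\lambda^2+\lambda'^2}\le C\omega(\lambda,\lambda').
$$
Lemma 1(a) and the Cauchy–Schwarz inequality give (7).

*Order $r$, projections.* Let $P$ be an orthogonal projection and $\theta=\mathcal E(P)^{1/2}$. We claim that
$$
\|p(A)P-Pp(B)\|_F\le Cm\sqrt r\,\theta.\tag{8}
$$
By Lemma 1(d), we may assume that $\theta$ is below a small absolute constant.

Fix $i$, and put $G=\operatorname{arcsinh}A_i$ and $H=\operatorname{arcsinh}B_i$. Write $P$ using an eigenbasis of $G$ for the rows and one of $H$ for the columns. Delete the entries with $|y-y'|>1$. By (6), the resulting matrix $X_0$ satisfies
$$
\|X_0-P\|_F+\|GX_0-X_0H\|_F\le C\theta.\tag{9}
$$
In particular, its singular values lie within $1/4$ of $\{0,1\}$. Rounding them gives a partial isometry $X_1$.

This rounding applies an odd 2-Lipschitz function $\chi$ to the Hermitian dilation $\begin{pmatrix}0&X_0\\X_0^*&0\end{pmatrix}$, and $\chi$ fixes the dilation of $P$. For Hermitian $M,M'$, comparison of entries in eigenbases gives $\|\chi(M)Z-Z\chi(M')\|_F\le2\|MZ-ZM'\|_F$. Taking $Z=I$ and $Z=G\oplus H$ shows that $X_1$ also satisfies (9).

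Let $P_1=X_1^*X_1$. Let $V$ be the unitary polar factor of $P_1P+P_1^\perp P^\perp$, and let $U$ be that of $X_1VP+(I-X_1X_1^*)P^\perp$. Both matrices, and hence $U$ and $V$, are within $C\theta$ of $I$ in Frobenius norm. The first matrix intertwines $P$ and $P_1$, so $VP=P_1V$. The modulus of the second is the identity on the range of $P$, so $UP=X_1VP=X_1V$.

Thus $G_1=U^*GU$ and $H_1=V^*HV$ satisfy $\|G_1P-PH_1\|_F\le C\theta$. It follows that
$$
G_2=PG_1P+P^\perp G_1P^\perp,\qquad H_2=PG_1P+P^\perp H_1P^\perp
$$
are within $C\theta$ of $G_1$ and $H_1$, respectively. They have norm at most $\operatorname{arcsinh}R$, and $G_2P=PH_2$.

Doing this for every $i$ and applying $\sinh$ gives $A^\circ,B^\circ\in\mathcal D_r$ with $p(A^\circ)P=Pp(B^\circ)$. By Lemma 1(b) and (c), both $\|p(A)-p(A^\circ)\|_F$ and $\|p(B)-p(B^\circ)\|_F$ are at most $Cm\theta$. This proves (8).

*Order $r$, general $X$.* After conjugating $A$ and $B$ by the unitaries of a singular value decomposition, we have $X=\sum_{k=1}^rg_kP_k$ with $g_k\ge0$ and nested projections $P_k$. For Hermitian $G,H$ and projections $P\le Q$,
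$$
\operatorname{Re}\langle GP-PH,GQ-QH\rangle=\|GP\|_F^2+\|HP\|_F^2-2\operatorname{Re}\langle QGP,QHP\rangle\ge0 .
$$
Hence $\sum_kg_k^2\,\mathcal E(P_k)\le\mathcal E(X)$. Summing (8) and applying the Cauchy–Schwarz inequality gives (7) with $\gamma=mr$. ∎

## Appendix B. Low Rank Decompositions and Multipliers

The next lemma is the matrix version of the decomposition in [12], [13]. Rank takes the place of the measure of the support.

**Lemma 3.** *Let $\mathcal L_0=\sum_j\operatorname{ad}_{A_j}^2$ for finitely many Hermitian $A_j$. Let $W\ge0$, $\eta>0$ and $n\ge1$. Then $W=\mu+(\mathcal L_0+\eta)u$, where $u\ge0$ and, with $Q$ the projection onto the range of $u$,*
$$
\operatorname{rank}u\le n,\qquad \|\mu\|_F\le\frac{\operatorname{Tr}W}{\sqrt n},\qquad 2\sum_j\|Q^\perp A_ju^{1/2}\|_F^2\le\operatorname{Tr}W .
$$

*Proof.* Assume $W\ne0$ and put $t=\operatorname{Tr}W/n$. Let $u$ minimize the coercive function
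$$\tfrac12\langle(\mathcal L_0+\eta)u,u\rangle+\langle tI-W,u\rangle$$
over positive semidefinite matrices, and set $\mu=W-(\mathcal L_0+\eta)u$. The optimality conditions are $tI-\mu\ge0$ and $(tI-\mu)u=0$. Therefore
$$
\mu=tQ+Q^\perp\mu Q^\perp=tQ+Q^\perp WQ^\perp+2\sum_jQ^\perp A_juA_jQ^\perp .
$$
Every term on the right is positive semidefinite, and $\operatorname{Tr}\mu=\operatorname{Tr}W-\eta\operatorname{Tr}u\le\operatorname{Tr}W$. This proves the first and third bounds. Since $0\le\mu\le tI$, we also have $\|\mu\|_F^2\le t\operatorname{Tr}W$. ∎

Let $\mathrm e_n(X)$ be the Frobenius distance from $X$ to the matrices of rank at most $n$. A commutator at most doubles the rank. Relative perturbations also produce the triangular symbol
$$
\tau(\lambda,\lambda')=\sum_{a\prec b}\varphi_a(\lambda)^2\varphi_b(\lambda')^2,\qquad a\prec b\iff|b|\ge|a|+8 .
$$
We have $0\le\tau\le1$, and $\omega=2$ wherever $\tau\ne0$. The next lemma controls its effect on rank.

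**Lemma 4.** *Let $A$ be Hermitian. Let $u\ge0$ have rank at most $n$ and range projection $Q$, and put $\sigma=\sum_a\|Q^\perp\varphi_a(A)u^{1/2}\|_F^2$. Then $\mathrm e_{19n}(\tau_Au)\le2\sigma/\sqrt n$.*

*Proof.* Write $\varphi_a$ for $\varphi_a(A)$, and let $P_a$ be its range projection, so that $\sum_aP_a\le4I$. Let $\Pi_a$ be the spectral projection of $P_aQP_a$ for $(1/2,1]$. Then
$$
\sum_a\operatorname{rank}\Pi_a\le2\sum_a\operatorname{Tr}(P_aQ)\le8n,\qquad P_a-\Pi_a\le2P_aQ^\perp P_a .
$$
So the block column $z$ with entries $z_a=(P_a-\Pi_a)\varphi_au^{1/2}$ has $\|z\|_F^2\le2\sigma$. The matrices $\varphi_a^2u^{1/2}-\varphi_az_a$ all have range in $\sum_a\operatorname{ran}(\varphi_a\Pi_a)$, a space of dimension at most $8n$. Hence $\tau_Au$ differs from
$$
M=\sum_{a\prec b}\varphi_az_az_b^*\varphi_b
$$
by a matrix of rank at most $16n$.

Let $Z=\binom zz\binom zz^*$, which has rank at most $n$ and trace at most $4\sigma$. Let $D$ be the diagonal matrix equal to $2|a|+15$ on block $a$ of the first copy and to $2|b|$ on block $b$ of the second. Since its spectrum consists of integers,
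$$|\operatorname{ad}_D|=\sum_{s\in\mathbb Z}\operatorname{ad}^2_{\mathbf 1(D\le s)} .$$
Lemma 3 gives $Z=\mu+(|\operatorname{ad}_D|+\eta)v$. The Frobenius contraction $\operatorname{ad}_D(|\operatorname{ad}_D|+\eta)^{-1}$ sends the second summand to $[D,v]$, which has rank at most $2n$. Letting $\eta\to0$, we obtain $\mathrm e_{2n}(\operatorname{sgn}(\operatorname{ad}_D)Z)\le4\sigma/\sqrt n$.

The upper right corner of $\frac12(Z-\operatorname{sgn}(\operatorname{ad}_D)Z)$ has blocks $\mathbf 1_{a\prec b}\,z_az_b^*$. Compressing it by the column isometry $(\varphi_a)_a$ gives $M$. Thus $\mathrm e_{3n}(M)\le2\sigma/\sqrt n$. ∎

Finally, put $\psi(\lambda,\lambda')=\omega(\lambda,\lambda')/(\lambda-\lambda')$, with $\psi=0$ on the diagonal. Let $h=\sum_a\pm\varphi_a$ have independent uniform signs, so that $\omega=\mathbb E(h(\lambda)-h(\lambda'))^2$.

**Lemma 5.** *For Hermitian $A$ and any $T$, there are matrices $F_h$ with $\|F_h\|_q\le C\|T\|_q$ for all $q\ge2$ and*
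$$
\psi_A\big(Tw(A)\big)=\mathbb E\,[h(A),F_h]-2\jmath\,\tau_AT .
$$

*Proof.* Take $F_h=f_AT$, where
$$
f(\lambda,\lambda')=\frac{h(\lambda)-h(\lambda')}{\lambda-\lambda'}\,\big((1-\tau)w(\lambda')+\tau w(\lambda)\big),
$$
extended continuously to the diagonal. The identity follows from $w(\lambda)-w(\lambda')=\jmath(\lambda-\lambda')$ and $\omega\tau=2\tau$.

To bound $f_A$, write $f=\sum_{a,b}f^{ab}$. Here $f^{ab}$ is the divided difference multiplied by $\varphi_a(\lambda)^2\varphi_b(\lambda')^2$, and by $w(\lambda)$ if $a\prec b$ or by $w(\lambda')$ otherwise. In the variables $(y,y')$, the function $f^{ab}$ is supported in a square of side four. On that square the factor $w$ and its derivatives are $O(e^{\min(|a|,|b|)})$. The divided difference equals
$$
\frac{h(\sinh y)-h(\sinh y')}{2\sinh((y-y')/2)}\cdot\frac1{\cosh((y+y')/2)} .
$$
Each derivative of $h\circ\sinh$ is bounded uniformly in the signs. So the two factors, with their derivatives up to order four, are $O(e^{-|y-y'|/2})$ and $O(e^{-|y+y'|/2})$. The product of these bounds is $e^{-\max(|y|,|y'|)}$.

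Thus $f^{ab}$ and its derivatives up to order four are $O(e^{-|d|})$, where $d=|a|-|b|$. Its Fourier transform in $(y,y')$ therefore has $L^1$ norm $O(e^{-|d|})$. Fourier inversion writes $f^{ab}_A$ as an integral of left and right multiplications by unitaries. Its norm on each Schatten class is then $O(e^{-|d|})$.

Now fix $d$, the signs of $a$ and $b$, and $|a|$ modulo four. The terms in this class act on blocks with mutually orthogonal rows and mutually orthogonal columns, so their sum has the same norm bound. There are at most sixteen classes for each $d$. Summing over $d$ completes the proof. ∎

## Appendix C. Proof of Theorem 1

*Step 1: the map.* Let $\mathcal L^+$ be the pseudoinverse of $\mathcal L$, and define
$$
\Phi(E)=\operatorname{ad}_Y\mathcal L^+\sum_i\psi_{S_i}(E_i).
$$
It has the required form, because $\mathcal L^+$ is a polynomial in $\mathcal L$ and the spectral projections of each $S_i$ belong to $\mathcal B$. By Lemma 2, $\operatorname{ad}_Y$ vanishes on $\ker\mathcal L$. Hence
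$$\Phi(([S_i,X])_i)=\operatorname{ad}_Y\mathcal L^+\mathcal LX=[Y,X],$$
and $\operatorname{ad}_Y(\mathcal L+\eta)^{-1}\to\operatorname{ad}_Y\mathcal L^+$ as $\eta\to0$.

Normalize $\|E\|_{S,q}=1$. By Lemma 5, we can write
$$\sum_i\psi_{S_i}(E_i)=\sum_\nu\pi_\nu\mathcal G_\nu F_\nu,\qquad\|F_\nu\|_q\le C.$$
For each $i$, the finite family $(\mathcal G_\nu)$ contains the maps $\operatorname{ad}_{h(S_i)}$, weighted by their probabilities, and the map $\tau_{S_i}$, with weight one. These maps are self-adjoint for the Frobenius inner product, and
$$
\sum_\nu\pi_\nu=2m,\qquad\sum_\nu\pi_\nu\mathcal G_\nu^2\le2\mathcal L.\tag{10}
$$
The norm of a matrix is at most twice its numerical radius. It therefore suffices to prove, for all unit vectors $v$ and all $\eta>0$, that
$$
\sum_\nu\pi_\nu\big|v^*\big(\operatorname{ad}_Y(\mathcal L+\eta)^{-1}\mathcal G_\nu F_\nu\big)v\big|\le CKq.\tag{11}
$$

*Step 2: doubling the components.* Choose coordinates in which $\mathbb C^N=\bigoplus_k\mathbb C^{d_k}$ and $S$ is block diagonal. The maps $\operatorname{ad}_Y$, $\mathcal L$ and $\mathcal G_\nu$ preserve each space $\mathcal H_{kl}$ of $(k,l)$ blocks.

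Let $\widehat{\mathcal M}=\bigoplus_k\mathbb C^{d_k}\otimes\mathbb C^{d_k}$. For block diagonal $B=\bigoplus_kB_k$, put
$$B'=\bigoplus_kB_k\otimes I,\qquad B''=\bigoplus_kI\otimes\bar B_k .$$
The $(k,l)$ blocks of operators on $\widehat{\mathcal M}$ are spanned by the matrices $X\otimes\bar Z$ with $X,Z\in\mathcal H_{kl}$. For a map $\mathcal G$ that preserves every $\mathcal H_{kl}$, define
$$
\mathcal G'(X\otimes\bar Z)=\mathcal GX\otimes\bar Z,\qquad \mathcal G''(X\otimes\bar Z)=X\otimes\overline{\mathcal GZ}.
$$
Singly primed maps commute with doubly primed maps. Moreover $(\operatorname{ad}_B)'=\operatorname{ad}_{B'}$, $(\operatorname{ad}_B)''=\operatorname{ad}_{B''}$ and $(\tau_{S_i})''=\tau_{S_i''}$. In particular,
$$
\widehat{\mathcal L}=\mathcal L'+\mathcal L''=\sum_{i,a}\Big(\operatorname{ad}^2_{\varphi_a(S_i')}+\operatorname{ad}^2_{\varphi_a(S_i'')}\Big)
$$
has the form required in Lemma 3. Define
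$$
\mathcal R_\nu=\operatorname{ad}_{Y'}\mathcal G_\nu''\,(\widehat{\mathcal L}+2\eta)^{-1}.
$$

Write $v=\bigoplus_k\alpha_kv_k$ with $\alpha_k\ge0$ and unit vectors $v_k$. Put
$$
\Omega_k=\sum_{s=1}^{d_k}e_s\otimes e_s,\qquad \xi=\bigoplus_k\alpha_k\Omega_k,\qquad W=\xi\xi^*,\qquad V=\bigoplus_k(v_k\otimes I_{d_k}).
$$
Then $\operatorname{Tr}W=\sum_k\alpha_k^2d_k\le r$, and $V:\mathbb C^N\to\widehat{\mathcal M}$ is an isometry. We claim that for every $F$,
$$
v^*\big(\operatorname{ad}_Y(\mathcal L+\eta)^{-1}\mathcal G_\nu F\big)v=2\,\langle\mathcal R_\nu W,\,V\bar FV^*\rangle.\tag{12}
$$
Indeed, $\Omega_k\Omega_l^*=\sum_jX_j\otimes\bar X_j$ for every orthonormal basis $(X_j)$ of $\mathcal H_{kl}$. Choose one with $\mathcal LX_j=\theta_jX_j$. The $(k,l)$ block of $2\mathcal R_\nu W$ is then
$$
\alpha_k\alpha_l\sum_j\frac{[Y,X_j]\otimes\overline{\mathcal G_\nu X_j}}{\theta_j+\eta}.
$$
The corresponding block of $V\bar FV^*$ is $v_kv_l^*\otimes\bar F_{kl}$. Their inner product is
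$$
\alpha_k\alpha_l\sum_j\frac{\langle\mathcal G_\nu F_{kl},X_j\rangle}{\theta_j+\eta}\;v_k^*[Y,X_j]v_l .
$$
Summing over $k$ and $l$ proves (12).

*Step 3: singular values.* On each block, tensor the operator inequalities in Lemma 2 and (10). Since $\mathcal L'$ and $\mathcal L''$ are positive semidefinite and commute,
$$
\sum_\nu\pi_\nu\|\operatorname{ad}_{Y'}\mathcal G_\nu''U\|_F^2\le C\gamma^2\langle\mathcal L'\mathcal L''U,U\rangle\le C\gamma^2\|(\widehat{\mathcal L}+2\eta)U\|_F^2 .
$$
By the Cauchy–Schwarz inequality,
$$
\sum_\nu\pi_\nu\|\mathcal R_\nu U\|_F\le C\sqrt m\,\gamma\,\|U\|_F\qquad\text{for all }U.\tag{13}
$$

Given $n\ge1$, use Lemma 3 to write $W=\mu+(\widehat{\mathcal L}+2\eta)u$. Then
$$
\mathcal R_\nu W=\mathcal R_\nu\mu+[Y',\mathcal G_\nu''u].
$$
If $\mathcal G_\nu$ is a commutator, the last term has rank at most $4n$. If $\mathcal G_\nu=\tau_{S_i}$, Lemma 4 gives
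$$
\mathrm e_{38n}([Y',\mathcal G_\nu''u])\le\frac{4\|Y\|\sigma_i}{\sqrt n},\qquad \sigma_i=\sum_a\|Q^\perp\varphi_a(S_i'')u^{1/2}\|_F^2 .
$$
Lemma 3 also gives $\sum_i\sigma_i\le r/2$ and $\|\mu\|_F\le r/\sqrt n$. With (13) and the bound on $\|Y\|$, we obtain
$$
\sum_\nu\pi_\nu\,\mathrm e_{38n}(\mathcal R_\nu W)\le CK/\sqrt n .
$$

Let $s_j$ denote the $j$th largest singular value. We have $s_{39n}(X)\le\mathrm e_{38n}(X)/\sqrt n$. Using this for $j\ge39$, and (13) with $U=W$ for $j<39$, we conclude that
$$
\sum_\nu\pi_\nu\,s_j(\mathcal R_\nu W)\le CK/j\qquad(j\ge1).
$$
On the other hand, $s_j(V\bar F_\nu V^*)\le j^{-1/q}\|F_\nu\|_q\le Cj^{-1/q}$. By (12) and von Neumann's trace inequality, the left side of (11) is at most
$$CK\sum_{j\ge1}j^{-1-1/q}\le CK(q+1).$$
This proves (3). To obtain (4), apply (3) to the tuple $A\oplus B$ and the matrix $\begin{pmatrix}0&X\\0&0\end{pmatrix}$. ∎

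## Appendix D. Proof of Theorem 2

Let $\kappa=CKq$ be the constant in (3) and (4). By Lemma 2, we may enlarge $C$ so that $\kappa\ge\|Y\|$. Write $d(B)=\|B-S\|_{S,q}$. Fix a linear map $b\mapsto f_b$ from $\mathcal B$ to the polynomials such that $f_b(S)=b$. We construct one polynomial that works near $S$ and another that works away from $S$, and then join them.

*Step 1: prescribing the derivative.* This step is the standard description of derivatives of relations; compare [16]. Write $\Phi(E)-Dp(S)\{E\}=\sum_\alpha a_\alpha E_{i_\alpha}b_\alpha$ with $a_\alpha,b_\alpha\in\mathcal B$. This map vanishes on $([S_i,X])_i$ for every $X$. Hence
$$
\sum_\alpha\big(a_\alpha S_{i_\alpha}\otimes b_\alpha-a_\alpha\otimes S_{i_\alpha}b_\alpha\big)=0\quad\text{in }\mathcal B\otimes\mathcal B.\tag{14}
$$
Define
$$
p_1=p+\sum_\alpha f_{a_\alpha}\big(t_{i_\alpha}f_{b_\alpha}-f_{S_{i_\alpha}b_\alpha}\big).
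$$
Each parenthesis vanishes at $S$, so $p_1(S)=Y$. The derivative of the added sum at $S$ in direction $E$ is $\sum_\alpha a_\alpha E_{i_\alpha}b_\alpha$ plus the image of (14) under $a\otimes b\mapsto a\,Df_b(S)\{E\}$. Thus $Dp_1(S)=\Phi$. Choose $d_0>0$ such that
$$
\|p_1(B)-Y\|\le2\kappa\,d(B)\qquad\text{whenever }d(B)\le d_0.\tag{15}
$$

*Step 2: a continuous extension.* For any $n$, any $B\in\mathcal D_n$ and any unital completely positive map $\Psi:M_N\to M_n$, put
$$
\Gamma_i=(w(B_i)^{-1})^*\big(\Psi(S_i^2)-\Psi(S_i)B_i-B_i\Psi(S_i)+B_i^2\big)w(B_i)^{-1}.
$$
By Stinespring's theorem, $\Psi(X)=V^*(X\otimes I)V$ for an isometry $V$ into a finite dimensional space. Then $\Gamma_i=Z_i^*Z_i$, where
$$Z_i=((S_i\otimes I)V-VB_i)\,w(B_i)^{-1}.$$
For $\eta>0$, consider
$$
J_B(\Psi)=\sum_i\operatorname{Tr}\Gamma_i^{q/2}+\eta\sum_{s,t}\|\Psi(e_{st})\|_F^2 .
$$
This function is jointly continuous in $B$ and $\Psi$. It is strictly convex in $\Psi$, because $\Gamma_i$ is affine in $\Psi$ and $q\ge2$. The admissible $\Psi$ form a compact convex set. So there is a unique minimizer $\Psi_B$, and it depends continuously on $B$. Put $F(B)=\Psi_B(Y)$.

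Uniqueness gives $\Psi_{U^*BU}=U^*\Psi_BU$ for unitary $U$. Taking $U=I\oplus(-I)$ shows that $\Psi_{B\oplus B'}$ has block diagonal values, and $J$ is additive on such maps. Consequently,
$$
F(U^*BU)=U^*F(B)U,\qquad F(B\oplus B')=F(B)\oplus F(B').\tag{16}
$$

Let $B\in\mathcal D_N$ and suppose that $d=d(B)\le1/2$. The matrix
$$w(B_i)w(S_i)^{-1}=I+\jmath(B_i-S_i)w(S_i)^{-1}$$
has norm at most $3/2$, and its inverse has norm at most $2$. Comparing $\Psi_B$ with the identity map gives $\sum_i\|Z_i\|_q^q\le m(2d)^q+\eta N^2$. Since $m^{1/q}\le2$, we have $\|Z_i\|_q\le4d+\eta'$, where $\eta'=(\eta N^2)^{1/q}$. Therefore
$$
((S_i\otimes I)V-VS_i)w(S_i)^{-1}=Z_i\,w(B_i)w(S_i)^{-1}+V(B_i-S_i)w(S_i)^{-1}
$$
has Schatten $q$-norm at most $7d+2\eta'$.

Both $S\otimes I$ and $S$ have block size at most $r$, and $F(B)-Y=V^*((Y\otimes I)V-VY)$. So (4) yields
$$
\|F(B)-Y\|\le7\kappa\,d(B)+2\kappa\eta'.\tag{17}
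$$
For $d(B)>1/2$, (17) follows from $\|F(B)\|\le\|Y\|\le\kappa$.

*Step 3: polynomial approximation.* We use Kaplansky's Stone–Weierstrass theorem [17, Thm. 7.2]: if a C\*-subalgebra of a type I C\*-algebra separates its pure states and zero, then it is the whole algebra.

Let $\mathcal C$ consist of the continuous maps $\mathcal D_N\to M_N$ that agree, on each pair of points, with some polynomial. It is a unital C\*-subalgebra of $C(\mathcal D_N,M_N)$, and so it is of type I. Each of its pure states extends to a pure state of $C(\mathcal D_N,M_N)$ and is thus a vector state at one point. If an element of $\mathcal C$ separates two such states, so does a polynomial that agrees with it at the two points. Hence the polynomials are dense in $\mathcal C$.

By (16), $F(B)\oplus F(B')$ commutes with every unitary that commutes with $B\oplus B'$. By the bicommutant theorem, it is a polynomial in $B\oplus B'$. Thus $F\in\mathcal C$.

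Put $\zeta=\kappa d_0$. Take $\eta$ small, approximate $F$ uniformly by a polynomial $g$, and set $p_2=g+f_{Y-g(S)}$. By (17) at $B=S$, the correction can be made uniformly small. We obtain
$$
p_2(S)=Y,\qquad\|p_2(B)-Y\|\le7\kappa\,d(B)+\zeta\quad(B\in\mathcal D_N).\tag{18}
$$

*Step 4: joining the two polynomials.* Let $z=p_2-p_1$ and $\chi(t)=(1-\zeta/\sqrt t)_+$, with $\chi(0)=0$. On $\mathcal D_N$, define
$$G=p_1+z\,\chi(z^*z).$$
The second term is obtained from $z$ by replacing each singular value $s$ by $(s-\zeta)_+$.

If $d(B)\le d_0$, then (15) and (18) give $\|z(B)\|\le9\kappa\,d(B)+\zeta$, so $\|G(B)-Y\|\le11\kappa\,d(B)$. If $d(B)\ge d_0$, then $\|G(B)-p_2(B)\|\le\zeta$ and (18) give $\|G(B)-Y\|\le9\kappa\,d(B)$.

Since $z$ is a polynomial with $z(S)=0$, the ratio $\|z(B)\|/d(B)$ is bounded on $\mathcal D_N\setminus\{S\}$. Approximate $\chi$ uniformly on $[0,\max_{\mathcal D_N}\|z\|^2]$ by a polynomial $\chi_1$ with $\chi_1(0)=0$, and set
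$$
\hat p=p_1+z\,\chi_1(z^*z).
$$
Here $z^*$ is the polynomial obtained by reversing words and conjugating coefficients. For a sufficiently close approximation, $\|\hat p(B)-G(B)\|\le\kappa\,d(B)$ on $\mathcal D_N$, so $\|\hat p(B)-Y\|\le12\kappa\,d(B)$. Finally, $\hat p-p_1$ vanishes to third order at $S$. Thus $\hat p(S)=Y$ and $D\hat p(S)=\Phi$. ∎

## Appendix E. Proof of Theorem 4

Let $n$ be a power of two and let $H$ be the symmetric Sylvester–Hadamard matrix of order $n$. Put $E=H/\sqrt n$, so that $E^2=I$, and let $D=\operatorname{diag}(1/n,2/n,\dots,1)$.

Bernstein approximation of a continuous partition of unity gives polynomials $u_1,\dots,u_n$ that are nonnegative on $[-1,1]$, sum to one, and have $u_k(D)$ as close to $e_{kk}$ as we wish. The matrix
$$
\Theta=\sum_{k,l}H_{kl}\,u_k(D)Eu_l(D)
$$
is then close to the matrix with all entries $n^{-1/2}$. Fix the $u_k$ so that $\|\Theta\|\ge\sqrt n/2$.

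For $0<\eta\le1/3$, let $g_0$ be the odd function equal to $t$ on $[0,\eta]$, to $|t-2\eta|$ on $[\eta,3\eta]$, and to $\eta$ afterwards. Let $g$ be its Bernstein approximant on $[-1,1]$, of large degree. Then $g$ is odd, $|g|\le\eta$, $|g'|\le1$ and $g'(0)\ge1/2$. Define
$$
p(x_1,x_2)=\sum_{k,l}H_{kl}\,u_k(x_1)\,g(x_2)\,u_l(x_1).
$$
At every order, $D_2p$ is a composition of two entrywise multipliers with symbols bounded by one, so it is a Frobenius contraction. The norm of $D_1p$ is at most $2n^2\eta\max_k\|u_k'\|_\infty$, which is at most one for small $\eta$. By Remark 1, $p$ is $(1,1)$-Lipschitz of every order. Since $g$ is odd and $E^2=I$, every Hermitian contraction $G$ satisfies
$$
p(I\otimes D,\,G\otimes E)=g(G)\otimes\Theta.\tag{19}
$$

(a) Take $n=N$, $S=(D,0)$ and $\tilde S=(D,\varepsilon E)$. By (19), the deviation is $|g(\varepsilon)|\,\|\Theta\|\ge c\sqrt N\,\varepsilon$ for small $\varepsilon>0$.

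(b) Take $n=r$. We use the classical example for the absolute value function; compare [18]. Let
$$G_0=\operatorname{diag}(2^{-1},\dots,2^{-s},-2^{-1},\dots,-2^{-s}).$$
Let $X$ be the skew-Hermitian matrix with zero diagonal blocks whose upper right block has entries
$$
X_{jk}=\frac1{(j-k)(2^{-j}+2^{-k})}\quad(j\ne k),\qquad X_{jj}=0 .
$$
The upper right block of $[G_0,X]$ has off-diagonal entries $1/(j-k)$, so $\|[G_0,X]\|\le\pi$ by Hilbert's inequality. The corresponding entries of $[|G_0|,X]$ are negative, with modulus at least $1/(3|j-k|)$. Testing on the constant vector gives $\|[|G_0|,X]\|\ge c\log(2s)$.

Put $G=\eta(2I+G_0)$ and $G_t=e^{-tX}Ge^{tX}$. Then $g_0(G)=\eta|G_0|$. For $g$ of sufficiently large degree and small $t>0$,
$$
\|G_t-G\|\le\pi\eta t,\qquad\|g(G_t)-g(G)\|\ge c\,\eta t\log(2s).\tag{20}
$$
Take $S=(I\otimes D,G\otimes E)$ and $\tilde S=(I\otimes D,G_t\otimes E)$. The block size is at most $r$ and $\delta^2/r=2s$, so (19) and (20) give the claim for $p$. Since $\tilde S=U^*SU$ with $U=e^{tX}\otimes I$, every implementation has $\hat p(\tilde S)=U^*p(S)U=p(\tilde S)$.

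(c) Take $p=g$ with $\eta=1/3$, $S=G$ and $\tilde S=G_t$. Since $G\ge I/2$, the relative perturbation $T_1=(G_t-G)G^{-1}$ has norm at most $2\|G_t-G\|$. The claim follows from (20) and unitary equivalence. ∎

## References

[1] A. Parada-Mayorga, L. Butler and A. Ribeiro, "Convolutional filters and neural networks with non commutative algebras," arXiv:2108.09923. Conference version: arXiv:2310.03879.

[2] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, vol. 65, 2012.

[3] F. Gama, J. Bruna and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[4] A. Parada-Mayorga and A. Ribeiro, "Algebraic neural networks: Stability to deformations," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[5] M. Velasco, K. O'Hare, B. Rychtenberg and S. Villar, "Graph neural networks and non-commuting operators," *NeurIPS*, 2024, arXiv:2411.04265.

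[6] F. Nazarov and V. Peller, "Lipschitz functions of perturbed operators," arXiv:0905.4855.

[7] D. Potapov and F. Sukochev, "Operator-Lipschitz functions in Schatten–von Neumann classes," *Acta Math.*, vol. 207, 2011.

[8] M. Caspers, S. Montgomery-Smith, D. Potapov and F. Sukochev, "The best constants for operator Lipschitz functions on Schatten classes," arXiv:1209.3948.

[9] M. Caspers, F. Sukochev and D. Zanin, "Weak type operator Lipschitz and commutator estimates for commuting tuples," arXiv:1703.03089.

[10] A. Aleksandrov, F. Nazarov and V. Peller, "Functions of noncommuting self-adjoint operators under perturbation and estimates of triple operator integrals," arXiv:1505.07173.

[11] V. Peller, "Commutator estimates for functions of noncommuting self-adjoint operators," arXiv:2608.16731.

[12] Y. Ouyang, D. Spector and C. B. Stockdale, "A dimension-free weak-type (1,1) bound for the vector Riesz transform on $\mathbb R^n$," arXiv:2608.18068.

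[13] R. Chen, R. Jiang, B. Li and H.-Q. Li, "The Coulhon–Duong conjecture for the Riesz transform on complete Riemannian manifolds," arXiv:2609.23503.

[14] A. Aleksandrov and V. Peller, "Functions of self-adjoint operators under relatively bounded and relatively trace class perturbations. Relatively operator Lipschitz functions," arXiv:2411.01901.

[15] D. S. Kaliuzhnyi-Verbovetskyi and V. Vinnikov, *Foundations of Free Noncommutative Function Theory*, Amer. Math. Soc., 2014.

[16] J. Cuntz and D. Quillen, "Algebra extensions and nonsingularity," *J. Amer. Math. Soc.*, vol. 8, 1995.

[17] I. Kaplansky, "The structure of certain operator algebras," *Trans. Amer. Math. Soc.*, vol. 70, 1951. See also J. Dixmier, *C\*-Algebras*, 11.1.8.

[18] E. B. Davies, "Lipschitz continuity of functions of operators in the Schatten classes," *J. London Math. Soc.*, vol. 37, 1988.
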